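# CRSG: A Primal Approach for Constrained Hidden Convex Optimization with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden convex program is a nonconvex program that becomes convex under a change of variables unknown to the learner. Global guarantees for such programs have so far required either exact oracles or the absence of functional constraints. We determine the sample complexity when the objective and the constraints are all observed with noise. Our method, constraint-rectified stochastic gradient (CRSG), follows the switching principle of CRPO: each iteration descends along one function, chosen from estimated constraint values. It uses no dual variables and no constraint qualification. For weakly convex functions, CRSG finds an $\epsilon$-feasible and globally $\epsilon$-optimal point with $\tilde O(\epsilon^{-3})$ samples. We prove a matching lower bound, which holds even without constraints. When the change of variables has a Lipschitz Jacobian, CRSG needs only $\tilde O(\epsilon^{-2})$ samples, the optimal rate for convex programs.

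## 1 Introduction

Many nonconvex learning problems are convex problems written in inconvenient coordinates. The reward and costs of a constrained Markov decision process (MDP) are nonconvex in the policy but linear in its occupancy measure. Geometric programs and several models in revenue management have a similar structure. The change of variables often depends on an unknown distribution, so the learner must work with sampled gradients in the original coordinates. This setting is called hidden convex optimization.

Existing global guarantees fall into an **unconstrained stochastic** group and a **constrained deterministic** group. In the first, Fatkhullin, He and Hu (2025) showed that the projected stochastic subgradient method needs $\tilde O(\epsilon^{-3})$ samples for weakly convex objectives. Tyurin et al. (2026) recently reported $\tilde O(\epsilon^{-2})$ for smooth changes of variables on the whole space. In the second, Fatkhullin, He, Lan and Wolf (2025) solved nonsmooth problems with functional constraints using $\tilde O(\epsilon^{-3})$ exact evaluations.

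These results do not combine directly. The $\epsilon^{-3}$ analyses advance in stages that each gain about $\epsilon^2$. Checking a noisy constraint at that precision costs $\epsilon^{-4}$ samples for a single check. Moreover, to our knowledge, no lower bound for this class exceeds the convex bound $\Omega(\epsilon^{-2})$. Two questions therefore remain open.

▷ How many samples are necessary and sufficient to solve a hidden convex program with noisy constraints globally?

▷ If the hidden map is smooth, is the convex rate attainable despite the constraints?

We answer both, up to logarithmic factors.

### 1.1 Main Contributions

**A Primal Algorithm:** We build on the main idea of CRPO (Xu, Liang and Lan, 2021). That method takes one ordinary step on either the objective or a violated constraint, and charges both kinds of step to one potential. CRPO relies on the natural policy gradient to supply this potential. CRSG uses Euclidean gradient steps with a constant stepsize, and never evaluates the hidden map.

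**Theoretical Guarantee:** The table gives the dependence on $\epsilon$. Our upper bounds grow only polylogarithmically with the number of constraints.

| Result | Regularity | Functional constraints | Oracle | Calls |
|---|---|---|---|---|
| Fatkhullin, He, Hu | weakly convex | no | noisy | $\tilde O(\epsilon^{-3})$ |
| Fatkhullin, He, Lan, Wolf | weakly convex | yes | exact | $\tilde O(\epsilon^{-3})$ |
| Tyurin et al. | smooth map, whole space | no | noisy | $\tilde O(\epsilon^{-2})$ |
| **Theorems 1 and 2** | weakly convex | yes | noisy | $\tilde\Theta(\epsilon^{-3})$ |
| **Theorem 3** | smooth map | yes | noisy | $\tilde\Theta(\epsilon^{-2})$ |

The analysis has two main ingredients. (a) We show that the switching trajectory has small quadratic variation at every time scale. This one estimate makes the constraints cheap to track and controls the error caused by the curved coordinates. (b) We construct a chain-like hard function together with an explicit change of variables that makes it convex.

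### 1.2 Related Work

**Hidden Convexity:** Zhang et al. (2020) used hidden convexity to analyze policy gradient with general utilities. Chen et al. (2025) obtained $\tilde O(\epsilon^{-2})$ for a structured family of maps whose Jacobian can be estimated. Ghai, Lu and Hazan (2022) studied the online problem. We borrow from this literature the comparison point that lies a small fraction of the way to the optimum in hidden coordinates.

The closest result to Theorem 3 is that of Tyurin et al. (2026), who found that a smooth map permits the convex rate. Their statement allows neither a projection nor functional constraints. We have not compared proofs, and claim no priority in the unconstrained case.

**Switching Methods:** Switching goes back to Polyak (1967), and Lan and Zhou (2020) analyzed it for convex expectation constraints. For weakly convex constraints, Huang and Lin (2023) and Liu and Xu (2025) find approximate KKT points under a Slater-type condition. The latter use $O(\epsilon^{-4})$ subgradients and $O(\epsilon^{-6})$ constraint values. Those guarantees are local.

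**Tools:** Using past iterates as comparators is familiar from Shamir and Zhang (2013). Our curvature estimate uses the point-deletion argument of Young (1936). Our tracker combines difference estimation (Fang et al., 2018) with dyadic aggregation (Dwork et al., 2010); Carmon et al. (2024) maintain estimates along a path in a related way. The lower bound hides gradients behind a rare coin flip, as in Arjevani et al. (2023).

## 2 Problem Formulation and Preliminaries

### 2.1 Hidden Convex Programs

Let $X\subset\mathbb R^d$ be compact and convex, with Euclidean projection $\Pi_X$. For $m\ge0$, we consider a feasible problem

$$\min_{x\in X}F_0(x)\quad\text{s.t.}\quad F_i(x)\le0,\quad i=1,\dots,m.\tag{1}$$

Let $x^*$ be a solution and $F^*=F_0(x^*)$. A point $x\in X$ is an **$\epsilon$-solution** if $F_0(x)\le F^*+\epsilon$ and $F_i(x)\le\epsilon$ for all $i\ge1$.

**Assumption 1 (Hidden convexity).** There is a bijection $c$ from $X$ onto a convex set $U\subset\mathbb R^d$ such that $F_i=H_i\circ c$, with every $H_i$ convex. For some $\mu>0$,

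$$\|c(x)-c(x')\|\ge\mu\|x-x'\|\ \text{ for all }x,x'\in X,\qquad \operatorname{diam}(U)\le\mu D.$$

The learner knows $X$ and the numerical bounds in the assumptions. It does not know $c$, $U$, the $H_i$ or $F^*$.

### 2.2 Oracle and Regularity

**Assumption 2 (Oracle).** One call at $x\in X$ returns a number $\tilde f_i$ and a vector $\tilde g_i$ for every $i$, independently of the past given $x$. They satisfy

$$\mathbb E\tilde f_i=F_i(x),\quad \operatorname{Var}\tilde f_i\le\sigma^2,\quad \mathbb E\tilde g_i=g_i(x),\quad \mathbb E\|\tilde g_i\|^2\le G^2 .$$

We study two regularity conditions.

**Assumption 3 (Weak convexity).** For all $i$ and all $x,z\in X$,

$$F_i(z)\ge F_i(x)+\langle g_i(x),z-x\rangle-\tfrac\rho2\|z-x\|^2 .$$

**Assumption 4 (Smooth map).** The set $X$ has nonempty interior, and $c$ has a $\kappa\mu$-Lipschitz Jacobian $J$ on $X$. Moreover, $g_i(x)=J(x)^\top w$ for a subgradient $w$ of $H_i$ at $c(x)$.

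The $H_i$ may be nonsmooth in both cases. Under Assumptions 1, 2 and 4 we have $\|J(x)^{-1}\|\le1/\mu$, so $\|w\|\le G/\mu$ and Assumption 3 holds with $\rho=\kappa G$.

### 2.3 Estimating Differences

Under Assumption 3, the function $s\mapsto F_i(x+s\Delta)+\frac\rho2s^2\|\Delta\|^2$ is convex, with bounded subgradient $\langle g_i(x+s\Delta),\Delta\rangle+\rho s\|\Delta\|^2$. Hence, for $x,x+\Delta\in X$,

$$F_i(x+\Delta)-F_i(x)=\int_0^1\langle g_i(x+s\Delta),\Delta\rangle\,ds.\tag{2}$$

In particular, $F_i$ is $G$-Lipschitz. One call at a uniform point of the segment gives an unbiased estimate of (2), with variance at most $G^2\|\Delta\|^2$.

We use the following median-of-means bound (Lugosi and Mendelson, 2019). For i.i.d. samples of variance at most $v$, the median of $\lceil8L\rceil$ averages of $\lceil4v/\zeta^2\rceil$ samples is within $\zeta$ of the mean with probability at least $1-e^{-L}$.

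## 3 Constraint-Rectified Stochastic Gradient (CRSG) Algorithm

**Algorithm 1 (CRSG).** The tolerance is $\tau=\epsilon/2$. The other parameters are listed in Appendix A.

1. **Initialize:** choose any $x_0\in X$, and set $b=+\infty$ and $x_{\rm out}=x_0$. Declare time $0$ an *anchor*. Compute estimates $\hat F_i(0)$ of $F_i(x_0)$ to accuracy $\epsilon/8$ by median of means.
2. **For** $t=0,\dots,T-1$:
   - If $t\ge1$, compute $\hat F_i(t)$ by (3). Then, if $x_t$ is farther than $8r$ from the iterate at the latest anchor, declare $t$ an anchor.
   - If $\hat F_i(t)\le\tau$ for all $i\ge1$ and $\hat F_0(t)<b$, *record* $x_t$ by setting $b=\hat F_0(t)$ and $x_{\rm out}=x_t$.
   - Give index $0$ the *score* $\hat F_0(t)-b$, and each $i\ge1$ the score $\hat F_i(t)-\tau$. Let $i_t$ have the largest score, preferring $0$ in ties.
   - Make a fresh call at $x_t$. Set $\hat g_t=\tilde g_{i_t}\min\{1,\Lambda/\|\tilde g_{i_t}\|\}$ and $x_{t+1}=\Pi_X(x_t-\eta\hat g_t)$.
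3. **Output** $x_{\rm out}$. Stop early rather than declare more than $K$ anchors or make more than $B$ calls.

**Constraint Estimation:** Let $t_0<t$ be the latest anchor, and let $2^j$ be the largest power of two dividing $t-t_0$. With $t^-=t-2^j$, we set

$$\hat F_i(t)=\hat F_i(t^-)+\big[\text{estimate of }F_i(x_t)-F_i(x_{t^-})\text{ to accuracy }\zeta\big],\tag{3}$$

using Section 2.3. We call $(t^-,t)$ a *link* of level $j$. Apart from rounding, its cost is proportional to $\|x_t-x_{t^-}\|^2$.

**Switching:** When all constraints pass the test, CRSG takes an objective step. Otherwise it rectifies the largest violation. An objective value above the record $b$ also counts as a violation.

This rule differs from CRPO in two ways. CRPO may choose any violated constraint, and it ignores the objective while rectifying. Our rule makes past iterates usable as comparators for later steps, which the quadratic variation bound needs. Comparing the objective with a record resembles the classical improvement function, used for example by Grimmer and Jia (2023).

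## 4 Convergence Analysis of CRSG

Throughout, $0<\epsilon\le GD$ and $0<\delta<1$. The notation $\tilde O$ hides powers of the logarithm $L$ defined in Appendix A, which does not depend on $d$.

### 4.1 Weakly Convex Setting

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, CRSG outputs an $\epsilon$-solution. Its number of oracle calls is*

$$\tilde O\left(\frac{\rho G^2D^4}{\epsilon^3}+\frac{G^2D^2+\sigma^2}{\epsilon^2}\right).$$

The leading term is the one known without constraints. The next theorem shows that it is unavoidable, in all four of its parameters.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\rho,G,D,\sigma>0$ and $\epsilon\le c_0\min\{\rho D^2,G^2/\rho\}$. In a suitable dimension, every randomized algorithm making at most*

$$\frac{c_0\,\rho G^2D^4}{\epsilon^3\ln^2(\rho D^2/\epsilon)}$$

*calls fails to output an $\epsilon$-solution with probability at least $4/5$, on some instance with $m=0$ that satisfies Assumptions 1–3.*

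Hidden convex optimization is therefore strictly harder than convex optimization. The theorem also shows that the unconstrained $\epsilon^{-3}$ rate of Fatkhullin, He and Hu (2025) for weakly convex objectives is optimal up to logarithms.

### 4.2 Smooth Map Setting

**Theorem 3.** *Under Assumptions 1, 2 and 4, with probability at least $1-\delta$, CRSG outputs an $\epsilon$-solution. Its number of oracle calls is*

$$\tilde O\left(\frac{(1+\kappa D)G^2D^2+\sigma^2}{\epsilon^2}\right).$$

The dependence on $\epsilon$ is optimal even when $c$ is the identity. The bound $\Omega(G^2D^2/\epsilon^2)$ is classical (Nemirovski and Yudin, 1983). For the other term, take $X=[0,D]$, $F_0(x)=-Gx$ and $F_1(x)=Gx-\theta$ with $\theta\in[0,GD]$, and add Gaussian noise to the values. An $\epsilon$-solution estimates $\theta$ within $\epsilon$, which takes $\Omega(\sigma^2/\epsilon^2)$ samples when $\epsilon\le GD/4$.

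*Outline of Proof Idea.* We divide the run into epochs, for the analysis only. Each epoch has one nearby comparator $y$ that is better than the current iterate on whichever function is selected. As in CRPO, every step then pays into one potential, here $\|x_t-y\|^2$.

The hidden map adds an error, which is a discrete line integral of a Lipschitz field along the trajectory. Bounding its terms separately gives only $\epsilon^{-3}$. We bound it through the quadratic variation of the trajectory instead. To control that variation, we apply the same switching inequality with past iterates as comparators. An induction over time closes the two estimates together. The same variation also bounds the total cost of the links.

**Remark 1.** Consider a discounted tabular constrained MDP with directly parameterized policies and an initial distribution of full support. After passing to affine hulls, the occupancy map is smooth and has a Lipschitz inverse. Theorem 3 then gives $\tilde O(\epsilon^{-2})$ sampled trajectories for a switching projected policy gradient method, with constants depending on the MDP.

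## 5 Conclusion

Hidden convex programs with noisy constraints have sample complexity $\tilde\Theta(\epsilon^{-3})$ under weak convexity, and $\tilde\Theta(\epsilon^{-2})$ when the hidden map is smooth. One primal switching method attains both rates. We have not optimized the logarithmic factors, and we do not know whether the factor $1+\kappa D$ is necessary. Our lower bound uses noise with a bounded second moment, and leaves almost surely bounded noise open.

# Supplementary Materials

## A Proof of Theorems 1 and 3: Upper Bounds

We prove the two theorems together. In this appendix, read $\kappa=0$ for Theorem 1 and $\rho=0$ for Theorem 3. Define

$$P=1+\kappa D+\frac{\rho D^2}{\epsilon},\qquad L=C_0\ln\frac{4(m+1)PGD}{\epsilon\delta},$$

where $C_0$ is a sufficiently large absolute constant. The parameters are

$$\epsilon_0=\frac\epsilon4,\quad \alpha=\frac1{L^3P},\quad r=\alpha D,\quad \gamma=\frac{\alpha\epsilon_0}4,\quad \zeta=\frac\gamma{L^2},\quad \eta=\frac{\gamma}{L^4G^2},\quad \Lambda=\frac{LG^2r}{\gamma},$$

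$$N=\Big\lceil\frac{5r^2}{\eta\gamma}\Big\rceil,\quad K=\Big\lceil\frac L\alpha\Big\rceil,\quad T=KN,\quad B=\frac{L^{12}PG^2D^2+L^2\sigma^2}{\epsilon^2}.$$

They satisfy

$$\kappa r\le L^{-3},\qquad \rho r^2\le16\gamma L^{-3},\qquad \eta\Lambda=rL^{-3},\qquad r/\gamma=16D/\epsilon.\tag{4}$$

Both $\ln T$ and $\ln(\Lambda/G)$ are $O(\ln L+L/C_0)$. We may therefore assume that $L$ exceeds any fixed multiple of $1+\ln T+\ln(\Lambda/G)$.

We first analyze the run without early stopping. Define

$$y_t=c^{-1}\big((1-\alpha)c(x_t)+\alpha c(x^*)\big),\qquad Q(s,t)=\eta^2\sum_{k=s}^{t-1}\big(\|\hat g_k\|^2+G^2\big).$$

By Assumption 1,

$$\|y_t-x_t\|\le r,\qquad F_i(y_t)\le(1-\alpha)F_i(x_t)+\alpha F_i(x^*)\quad\text{for all }i.\tag{5}$$

Let $\mathbb E_k$ denote expectation given everything before the call that produces $\hat g_k$, and put $\xi_k=\hat g_k-\mathbb E_k\hat g_k$. The clipping bias satisfies

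$$\|\mathbb E_k\hat g_k-g_{i_k}(x_k)\|\le\mathbb E_k\big[\|\tilde g_{i_k}\|\,\mathbf 1\{\|\tilde g_{i_k}\|>\Lambda\}\big]\le G^2/\Lambda.$$

### A.1 Supporting Lemmas for Proof of Theorems 1 and 3

**Lemma 1 (Comparison field).** *For each $z\in X$ there is a bounded field $v_z(x)=z-x+e_z(x)$ on $X$ with the following properties.*

*(a) $\langle g_i(x),v_z(x)\rangle\le F_i(z)-F_i(x)+\frac\rho2\|z-x\|^2$ for all $i$.*

*(b) $\langle\nu,v_z(x)\rangle\le0$ for every $\nu$ in the normal cone of $X$ at $x$.*

*(c) $e_z(z)=0$, and $e_z$ is $24L^{-3}$-Lipschitz within distance $8r$ of $z$.*

*Proof.* For Theorem 1, take $e_z=0$. For Theorem 3, take $v_z(x)=J(x)^{-1}(c(z)-c(x))$. Then (a) is the subgradient inequality for $H_i$.

The curve $x(s)=c^{-1}(c(x)+s(c(z)-c(x)))$ lies in $X$ and satisfies $\|x(s)-x\|\le sD$. Taylor expansion of $c$ gives $(x(s)-x)/s\to v_z(x)$ as $s\downarrow0$. This proves (b).

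For (c), write $e_z(x)=J(x)^{-1}E(x)$, where $E(x)=c(z)-c(x)-J(x)(z-x)$. Let $x,x'$ be within $R=8r$ of $z$, and let $h=\|x-x'\|\le2R$. Then $\|E(x)\|\le\kappa\mu R^2/2$. The identity

$$E(x)-E(x')=\big[c(x')-c(x)-J(x)(x'-x)\big]+(J(x')-J(x))(z-x')$$

gives $\|E(x)-E(x')\|\le2\kappa\mu Rh$. Also $\|J(x)^{-1}-J(x')^{-1}\|\le\kappa h/\mu$. Hence

$$\|e_z(x)-e_z(x')\|\le(2\kappa R+\kappa^2R^2/2)h\le3\kappa Rh\le24L^{-3}h.\qquad\blacksquare$$

**Lemma 2 (Young's argument).** *Let $\omega\ge0$ be additive over adjacent time intervals. Suppose $\|x_q-x_p\|^2\le A\omega(p,q)$ for $s\le p<q\le t$, and let $e$ be $\theta$-Lipschitz on these points. Then*

$$\sum_{k=s}^{t-1}\langle e(x_k),x_{k+1}-x_k\rangle\le\langle e(x_s),x_t-x_s\rangle+\theta A\,(1+\ln(t-s))\,\omega(s,t).$$

*Proof.* Consider the analogous sum over a partition of $[s,t]$ into $n\ge2$ intervals. Some interior point $q$, with neighbors $p<q<p'$, has $\omega(p,p')\le2\omega(s,t)/(n-1)$. Deleting $q$ decreases the sum by

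$$\langle e(x_q)-e(x_p),x_{p'}-x_q\rangle\le\theta A\sqrt{\omega(p,q)\,\omega(q,p')}\le\frac{\theta A\,\omega(s,t)}{n-1}.$$

Delete points until one interval remains, and add these bounds. ∎

**Lemma 3 (Concentration event).** *With probability at least $1-\delta$, the following hold up to time $T$.*

*(a) Every initial estimate has error at most $\epsilon_0/2$, and every link has error at most $\zeta$.*

*(b) $L^3Q(s,t)\le r^2/2$ whenever $t-s\le N$.*

*(c) For all $s<t$ and $z\in\{x_s,y_s\}$, with $V=\max_{s\le k<t}\|v_z(x_k)\|$,*

$$\eta\sum_{k=s}^{t-1}\langle\xi_k,v_z(x_k)\rangle\le V^2/L^2+3L^3Q(s,t).$$

*Proof.* Each statement in (a) fails with probability at most $e^{-L}$, by Section 2.3.

For (b), let $Y_k=\|\hat g_k\|^2/\Lambda^2\in[0,1]$. Then $\mathbb E_ke^{Y_k}\le\exp(2G^2/\Lambda^2)$. By Markov's inequality, a given window of at most $N$ steps has $\sum Y_k\le2NG^2/\Lambda^2+L$, except with probability $e^{-L}$. In that case

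$$Q\le3N\eta^2G^2+L(\eta\Lambda)^2\le18r^2L^{-4}+r^2L^{-5}\le r^2/(2L^3).$$

For (c), we use a self-normalized bound as in Bercu and Touati (2008). Put $d_k=\eta\langle\xi_k,v_z(x_k)\rangle$. Since $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$,

$$\mathbb E_k\exp\big(\lambda d_k-\tfrac{\lambda^2}2(d_k^2+\mathbb E_kd_k^2)\big)\le1.$$

Moreover, $\sum_k(d_k^2+\mathbb E_kd_k^2)\le3V^2Q(s,t)$. Thus, for fixed $\lambda>0$, except with probability $e^{-L}$,

$$\textstyle\sum_kd_k\le\frac32\lambda V^2Q(s,t)+L/\lambda.$$

Apply this with $1/\lambda=\frac32L^2\eta^2G^22^j$ for every integer $0\le j\le L$. For one such $j$, the number $2^j\eta^2G^2$ lies in $[Q(s,t),2Q(s,t)]$. This gives (c).

The total failure probability is $O((m+1)T^2L)e^{-L}\le\delta$. ∎

From now on we work on this event. Write $\mathrm{err}_i(t)=\hat F_i(t)-F_i(x_t)$.

**Lemma 4 (Estimation error).** *(a) If at most $K$ anchors precede $t$, then $|\mathrm{err}_i(t)|\le\epsilon_0$.*

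*(b) Suppose $\|x_s-x_a\|\le4r$ for all $s\in[a,t]$. Then $[a,t]$ contains at most one anchor, and $|\mathrm{err}_i(t)-\mathrm{err}_i(a)|\le\gamma$.*

*Proof.* Following a link removes one nonzero binary digit of $t-t_0$. So each time is at most $L$ links from the preceding anchor. In (a), the error is therefore at most $\epsilon_0/2+KL\zeta\le\epsilon_0$.

Iterates at consecutive anchors are more than $8r$ apart, which proves the first claim in (b). The last anchor at or before $a$ is then at most $L$ links from $a$ and at most $2L$ links from $t$. Finally, $3L\zeta\le\gamma$. ∎

**Lemma 5 (One potential for all steps).** *Let $z\in\{x_s,y_s\}$, and suppose $x_s,\dots,x_t$ are within $8r$ of $z$. With $V$ as in Lemma 3,*

$$\begin{aligned}\tfrac12\|x_t-z\|^2+\eta\sum_{k=s}^{t-1}\big(F_{i_k}(x_k)-F_{i_k}(z)\big)\le{}&\tfrac12\|x_s-z\|^2+\tfrac18\eta\gamma(t-s)+4L^3Q(s,t)\\&+\frac{V^2}{L^2}+\sum_{k=s}^{t-1}\langle e_z(x_k),x_{k+1}-x_k\rangle.\end{aligned}$$

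*Proof.* Let $\Delta_k=x_{k+1}-x_k$ and $\nu_k=-\eta\hat g_k-\Delta_k$. Both have norm at most $\eta\|\hat g_k\|$, and $\nu_k$ is normal to $X$ at $x_{k+1}$. By Lemma 1, $\langle\nu_k,v_z(x_{k+1})\rangle\le0$, and $v_z$ is $2$-Lipschitz within $8r$ of $z$. Therefore

$$-\eta\langle\hat g_k,v_z(x_k)\rangle\le\langle\Delta_k,v_z(x_k)\rangle+2\eta^2\|\hat g_k\|^2.$$

On the right side,

$$\langle\Delta_k,v_z(x_k)\rangle=\tfrac12\|x_k-z\|^2-\tfrac12\|x_{k+1}-z\|^2+\tfrac12\|\Delta_k\|^2+\langle e_z(x_k),\Delta_k\rangle.$$

By Lemma 1(a) and $\|v_z(x_k)\|\le16r$, the left side is at least

$$\eta\big(F_{i_k}(x_k)-F_{i_k}(z)\big)-\eta\big(32\rho r^2+16rG^2/\Lambda\big)-\eta\langle\xi_k,v_z(x_k)\rangle.$$

By (4), $32\rho r^2+16rG^2/\Lambda\le512\gamma/L^3+16\gamma/L\le\gamma/8$. Sum over $k$ and apply Lemma 3(c). ∎

We now define the epochs. Let $b_t$ be the value of $b$ after the recording step at time $t$, and let $\phi_t$ be the largest score. Then $\phi_t\ge0$, because either some constraint fails the test or $b_t\le\hat F_0(t)$. The run has two phases.

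- **Phase I** starts at time $0$ and uses $W_t=\max_{i\ge1}\hat F_i(t)-\epsilon_0$. It ends when $W_t\le\epsilon_0$, which is the time of the first record. It is empty if $m=0$.
- **Phase II** starts at that time and uses $W_t=b_t-F^*-\epsilon_0$. It ends at the first time $t^*$ with $W_t\le\epsilon_0$.

Within a phase, an epoch starting at $a$ ends at the first $a'>a$ with

$$W_{a'}\le\max\{(1-\alpha/2)W_a,\ \epsilon_0\}.$$

Its steps are $a,\dots,a'-1$, and the next epoch starts at $a'$. Every Phase II epoch starts with a new record. For a step $t$ of the epoch, define

$$\gamma_t=\begin{cases}\frac12\big(W_t-(1-\alpha)W_a\big)&\text{in Phase I},\\ \phi_t+\gamma&\text{in Phase II, if }i_t\ge1,\\ \phi_t+\alpha W_a/4&\text{in Phase II, if }i_t=0.\end{cases}$$

Since $W_a>\epsilon_0$ and $W_t>(1-\alpha/2)W_a$, we always have $\gamma_t\ge\gamma$.

**Lemma 6 (Effect of switching).** *Let an epoch start at $a$, with $|\mathrm{err}_i(a)|\le\epsilon_0$ for all $i$. Let $t$ be one of its steps, and suppose $\|x_s-x_a\|\le4r$ on $[a,t]$. Then, for $a\le s\le t$,*

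$$F_{i_t}(x_t)-F_{i_t}(y_a)\ge\gamma_t,\tag{6}$$

$$F_{i_t}(x_s)-F_{i_t}(x_t)\le2\gamma_s+2\gamma_t.\tag{7}$$

*Proof.* We may replace $F_i$ by $f_i=F_i+\mathrm{err}_i(a)$. Then $f_i(x_a)=\hat F_i(a)$, and Lemma 4(b) gives $|f_i(x_s)-\hat F_i(s)|\le\gamma$ on $[a,t]$. Also $f_0(x^*)\le F^*+\epsilon_0$, and $f_i(x^*)\le\epsilon_0$ for $i\ge1$. Write $f=f_{i_t}$. We bound $f(y_a)$ by (5), and the other values by the choice of $i_t$.

In Phase I,

$$f(y_a)\le(1-\alpha)W_a+\epsilon_0,\qquad f(x_t)\ge W_t+\epsilon_0-\gamma,\qquad f(x_s)\le W_s+\epsilon_0+\gamma.$$

The left side of (6) is at least $2\gamma_t-\gamma$. The left side of (7) is at most $2\gamma_s-2\gamma_t+2\gamma$.

In Phase II with $i_t\ge1$, we have $\hat F_{i_t}(a)\le\tau=2\epsilon_0$. Hence

$$f(y_a)\le\tau-4\gamma,\qquad f(x_t)\ge\tau+\phi_t-\gamma,\qquad f(x_s)\le\tau+\phi_s+\gamma.$$

The left side of (6) is at least $\phi_t+3\gamma$. The left side of (7) is at most $\phi_s+2\gamma\le2\gamma_s$.

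In Phase II with $i_t=0$, we have $b_a-\alpha W_a/2\le b_t\le b_s\le b_a=\hat F_0(a)$. Also

$$f(y_a)\le b_a-\alpha W_a,\qquad f(x_t)\ge b_t+\phi_t-\gamma,\qquad f(x_s)\le b_s+\phi_s+\gamma.$$

The left side of (6) is at least $\phi_t+\alpha W_a/2-\gamma\ge\gamma_t$. The left side of (7) is at most $\phi_s+2\gamma+\alpha W_a/2\le2\gamma_s+2\gamma_t$. ∎

Within an epoch, define the additive quantities

$$\Gamma(s,t)=\eta\sum_{k=s}^{t-1}\gamma_k,\qquad\omega(s,t)=\Gamma(s,t)+L^3Q(s,t).$$

**Lemma 7 (Length and variation of an epoch).** *Let an epoch start at $a\le T-N$, with $|\mathrm{err}_i(a)|\le\epsilon_0$ for all $i$. Then it ends at some $a'<a+N$, and for $a\le s\le t\le a'$,*

$$\|x_t-y_a\|\le3r,\qquad\|x_t-x_s\|^2\le L\,\omega(s,t),\qquad\omega(a,t)\le5r^2.\tag{8}$$

*Proof.* We use induction on time. The claims hold at $t=a$ by (5). Let $n\le a+N$, suppose $a,\dots,n-1$ are steps of the epoch, and suppose (8) holds up to $n-1$. Then Lemma 6 applies to all these steps.

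The last step has length at most $r$, and squared length at most $\omega(n-1,n)$. Thus $x_a,\dots,x_n$ are within $4r$ of $y_a$, and $\|x_q-x_p\|^2\le2L\omega(p,q)$ for $a\le p<q\le n$. For $z=y_a$ or $z=x_p$, Lemmas 1(c) and 2 now give

$$\sum_{k=p}^{q-1}\langle e_z(x_k),x_{k+1}-x_k\rangle\le\langle e_z(x_p),x_q-x_p\rangle+\tfrac18\omega(p,q),\tag{9}$$

because $24L^{-3}\cdot2L\cdot L\le1/8$.

*Step 1: compare with $y_a$.* Apply Lemma 5 on $[a,n]$, where $V\le6r$. By (6), (9) and Lemma 3(b),

$$\begin{aligned}\tfrac12\|x_n-y_a\|^2+\Gamma(a,n)&\le\frac{r^2}2+\frac{\Gamma(a,n)}8+2r^2+\frac{36r^2}{L^2}+\frac{120r^2}{L^3}+\frac{\omega(a,n)}8\\&\le\tfrac14\Gamma(a,n)+3r^2.\end{aligned}$$

Hence $\|x_n-y_a\|\le3r$, $\Gamma(a,n)\le4r^2$ and $\omega(a,n)\le5r^2$. Since $\Gamma(a,n)\ge\eta\gamma(n-a)$, we also get $n-a<N$. So the epoch cannot contain $N$ steps.

*Step 2: compare with a past iterate.* Let $a\le p<q\le n$, and apply Lemma 5 on $[p,q]$ with $z=x_p$. Here $e_z(x_p)=0$ and $V^2\le8L\omega(p,q)$. By (7) and (9),

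$$\tfrac12\|x_q-x_p\|^2\le2\eta(q-p)\gamma_p+\tfrac{17}8\Gamma(p,q)+4L^3Q(p,q)+\tfrac14\omega(p,q).$$

Therefore

$$\|x_q-x_p\|^2\le4\eta(q-p)\gamma_p+10\,\omega(p,q).\tag{10}$$

*Step 3: chain through times with small $\gamma_p$.* Fix $s\in[a,n)$. Consider the consecutive blocks

$$I_j=\{s+2^j-1,\dots,s+2^{j+1}-2\},\qquad j=0,\dots,\ell,$$

where $I_\ell$ is the last such block contained in $[s,n-1]$. Let $p_j$ minimize $\gamma_p$ over $I_j$, and put $p_{\ell+1}=n$. Then $p_0=s$, and $p_{j+1}-p_j\le3|I_j|$ for all $j\le\ell$. Consequently,

$$(p_{j+1}-p_j)\gamma_{p_j}\le3\sum_{k\in I_j}\gamma_k.$$

Summing (10) gives $\sum_j\|x_{p_{j+1}}-x_{p_j}\|^2\le22\,\omega(s,n)$. By Cauchy–Schwarz,

$$\|x_n-x_s\|^2\le22(\ell+1)\,\omega(s,n)\le L\,\omega(s,n).$$

This completes the induction. ∎

### A.2 Proof of Theorems 1 and 3

**Theorem 4 (Restatement of Theorems 1 and 3).** *With the parameters above, Algorithm 1 makes at most $B$ calls. With probability at least $1-\delta$, it outputs an $\epsilon$-solution.*

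*Proof.* We first count epochs. If the errors at the start of a phase are at most $\epsilon_0$, then $W\le GD$ at that time, because $\operatorname{diam}X\le D$. The phase then has at most $\lceil\frac2\alpha\ln\frac{GD}{\epsilon_0}\rceil\le K/2$ epochs.

Whenever Lemma 7 applies, its epoch has fewer than $N$ steps. By Lemma 4(b), the closed interval $[a,a']$ contains at most one anchor. So after at most $K$ such epochs there are at most $K$ anchors, and Lemma 4(a) supplies the error bound needed for the next epoch. By induction, Lemma 7 applies to every epoch of both phases. Hence $t^*<T$, and $[0,t^*]$ contains at most $K$ anchors.

We next count the calls up to $t^*$. Links of one level occupy disjoint open time intervals. By (8), those inside a given epoch have total squared length at most $5Lr^2$. At most $K$ links of that level contain an epoch boundary in their interior. Each has length at most $17r$, since its endpoints are within $8r$ and $9r$ of the anchor iterate. There are at most $L$ levels, so

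$$\sum_{1\le t\le t^*}\|x_t-x_{t^-}\|^2=O(L^2Kr^2).$$

By Section 2.3 and (4), the number of calls is

$$O\Big(LT+\frac{L^3KG^2r^2}{\zeta^2}+\frac{L\sigma^2}{\epsilon^2}\Big)=O\Big(\frac{L^{11}PG^2D^2+L\sigma^2}{\epsilon^2}\Big),$$

which is at most $B$. Thus neither stopping rule is triggered before the record at time $t^*$.

Finally, $b$ never increases, so its final value is at most $F^*+2\epsilon_0$. The limit on anchors and Lemma 4(a) ensure that every estimate used, including those after $t^*$, has error at most $\epsilon_0$. Therefore $F_0(x_{\rm out})\le F^*+3\epsilon_0$, and $F_i(x_{\rm out})\le\tau+\epsilon_0=3\epsilon_0$ for all $i\ge1$. ∎

## B Proof of Theorem 2: Lower Bound

The notation in this appendix is independent of Appendix A. Fix integers $k\ge2$ and $n$, and unit vectors $v_1,\dots,v_k\in\mathbb R^n$. Write $x=(x_1,\dots,x_k)\in\mathbb R^{nk}$, and let $X=\{x:\|x_i\|\le5\sqrt k\text{ for all }i\}$. With $\psi(s)=s+s|s|/2$ and $h_i=2k-i$, define

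$$F(x)=\max\Big\{0,\ \max_i20\sqrt k\,\big(\|x_i\|-4\sqrt k\big),\ \max_i\big[h_i+\psi(\langle v_i,x_i\rangle)\big]\Big\}.$$

We call the last $k$ terms *chain pieces*. On $X$ we have $0\le F\le20k$. The minimum $0$ is attained at $x_i=o_i:=-3\sqrt k\,v_i$.

Since $\psi'(s)=1+|s|$ is $1$-Lipschitz, the gradient of any active piece satisfies Assumption 3 with $\rho=1$. Its norm is at most $20\sqrt k$.

### B.1 Supporting Lemmas for Proof of Theorem 2

We use an elementary fact twice. If a map on the unit sphere is bounded by $A$ and is $A'$-Lipschitz, then its positively homogeneous extension is $(A+2A')$-Lipschitz.

**Lemma 8.** *Let $|w|_*=\max_i\|w_i\|$. There is an $O(\sqrt k)$-Lipschitz bijection $\beta$ of $\mathbb R^{nk}$ with $|\beta(u)|_*=\|u\|$.*

*Proof.* Define $\chi$ blockwise by

$$\chi(w)_i=\frac{w_i}{\max\{1,\|w_i\|\}}+\frac{w_i}{k}.$$

It is a $2$-Lipschitz bijection, and its radial profile in each block is strictly increasing. For a unit vector $\theta$ we have $|\sqrt k\theta|_*\ge1$, so $|\chi(\sqrt k\theta)|_*=1+|\theta|_*/\sqrt k$. Put

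$$\beta(\theta)=\frac{\chi(\sqrt k\,\theta)}{1+|\theta|_*/\sqrt k}.$$

The numerator is $2\sqrt k$-Lipschitz and has norm at most $2\sqrt k$. The denominator is at least $1$ and is $k^{-1/2}$-Lipschitz. So $\beta$ is $O(\sqrt k)$-Lipschitz on the sphere.

For $|w|_*=1$, the equation $\beta(\theta)=w$ means that $\sqrt k\theta=\chi^{-1}(tw)$ for some $t>0$. The norm of $\chi^{-1}(tw)$ increases continuously and strictly from $0$ to $\infty$, so there is exactly one solution. Extend $\beta$ homogeneously. ∎

**Lemma 9 (Hidden convexity).** *The function $F$ satisfies Assumption 1 with $D\le C_1k\sqrt{\ln k}$, for an absolute constant $C_1$.*

*Proof.* For $h\in[0,20k]$, the sublevel set $S(h)=\{x\in\mathbb R^{nk}:F(x)\le h\}$ is the product of the convex sets

$$S_i(h)=\Big\{w:\ \|w\|\le4\sqrt k+\frac h{20\sqrt k},\quad\langle v_i,w\rangle\le\psi^{-1}(h-h_i)\Big\}.$$

We have $S(20k)=X$. For $h>0$, the boundary of $S(h)$ is exactly $\{F=h\}$, because any active piece can be increased by an arbitrarily small move.

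Since $\psi^{-1}(-2k)\ge-2\sqrt k$, both inequalities defining $S_i(h)$ have slack at least $\sqrt k$ at $o_i$. Thus $S_i(h)$ contains the ball of radius $\sqrt k$ about $o_i$. It also lies in the ball of radius $8\sqrt k$ about $o_i$.

For a unit vector $e$, let $\varrho_i(h,e)$ be the distance from $o_i$ to the boundary of $S_i(h)$ in direction $e$. Its reciprocal is the gauge of $S_i(h)-o_i$, which is $k^{-1/2}$-Lipschitz. So $\varrho_i$ is $64\sqrt k$-Lipschitz in $e$. Define

$$R_h(w)_i=o_i+\varrho_i\big(h,w_i/\|w_i\|\big)\,w_i,$$

with value $o_i$ when $w_i=0$. This is an $O(\sqrt k)$-Lipschitz bijection from $\{|w|_*\le1\}$ onto $S(h)$. It sends $\{|w|_*=1\}$ onto $\partial S(h)$.

We next bound its dependence on $h$. For $h<h'$, let $d_i$ be the sum of the increases of the two right-hand sides defining $S_i$. By convexity and the slack at $o_i$,

$$S_i(h')-o_i\subseteq\big(1+d_i/\sqrt k\big)\big(S_i(h)-o_i\big).$$

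Hence $0\le\varrho_i(h',e)-\varrho_i(h,e)\le8d_i$. We have $(\psi^{-1})'(z)=(1+2|z|)^{-1/2}$, and the $h_i$ are distinct integers. Minkowski's inequality gives

$$\Big(\sum_id_i^2\Big)^{1/2}\le(h'-h)\bigg[\frac1{20}+\sup_z\Big(\sum_i\frac1{1+2|z-h_i|}\Big)^{1/2}\bigg]=O(\sqrt{\ln k})\,(h'-h).$$

So $R_h(w)$ is $O(\sqrt{\ln k})$-Lipschitz in $h$.

Finally, let $U$ be the Euclidean ball of radius $2$, and set

$$H(u)=20k\,(\|u\|-1)_+,\qquad\Phi(u)=R_{H(u)}\Big(\beta\big(u/\max\{1,\|u\|\}\big)\Big).$$

The map $\Phi$ sends the unit ball bijectively onto $\{F=0\}$. It sends each larger sphere bijectively onto the corresponding level set of $F$. Thus $\Phi:U\to X$ is a bijection, and $F\circ\Phi=H$ is convex. Its Lipschitz constant is $O(\sqrt k\cdot\sqrt k+k\sqrt{\ln k})$. Take $c=\Phi^{-1}$, and let $1/\mu$ be this Lipschitz constant. ∎

**Lemma 10 (Query bound).** *Let $G_0\ge20\sqrt k$ and $\sigma_0>0$. For large enough $n$, there are oracles for these functions that satisfy Assumption 2 with $(G_0,\sigma_0)$ and have the following property. For every algorithm making $M\le kG_0^2/20$ calls, some choice of the $v_i$ gives $F(x_{\rm out})>k/2$ with probability at least $4/5$.*

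*Proof.* The value oracle rounds $F(x)$ randomly and without bias to a grid of spacing $\sigma_0$. The gradient oracle selects the first active piece in a fixed order, with gradient $g$. It also draws $Z\sim\mathrm{Bernoulli}(p)$, where $p=2/G_0^2$.

Call the selected piece *masked* if it is chain piece $i$ and $|\langle v_i,x_i\rangle|\le1/4$. The oracle returns $Zg/p$ for a masked piece, and $g$ otherwise. A masked piece has $\|g\|\le5/4$, so Assumption 2 holds.

The *symbol* of a call consists of the selected piece, whether it is masked, $Z$, and the rounded value. Symbols belong to a finite alphabet $\Sigma$ that does not depend on $n$. The response is determined by the symbol, the query and at most one vector $v_i$. That vector is needed only when chain piece $i$ is selected and the returned gradient is nonzero.

Fix the algorithm's random seed, and draw the $v_i$ independently and uniformly from the sphere. Count the output as query $M+1$. For each $i$ and each string of at most $M$ symbols, simulate the algorithm using only $v_1,\dots,v_{i-1}$. Abandon the simulation if another vector is needed or the string cannot be decoded.

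The next query $x$ in such a simulation is independent of $v_i$. By concentration on the sphere,

$$\Pr\big(|\langle v_i,x_i\rangle|>1/4\big)\le2e^{-n/(800k)}.$$

There are at most $k|\Sigma|^{M+1}$ simulations. For large $n$, all of them satisfy $|\langle v_i,x_i\rangle|\le1/4$ with probability at least $9/10$. Assume this event.

Let $j_t=Z_1+\dots+Z_t$, and suppose $j_M<k$. We claim that the first $t$ responses need only $v_1,\dots,v_{j_t}$. Assume this for $t-1$, and put $j=j_{t-1}$. For every $i>j$, query $t$ occurs in one of the simulations for $i$. Hence $|\langle v_i,x_i\rangle|\le1/4$, and chain piece $i$ is within $9/32$ of $h_i$.

Consecutive $h_i$ differ by $1$, so no chain piece beyond $j+1$ is active. If piece $j+1$ is selected, it is masked. Then $v_{j+1}$ is needed only when $Z_t=1$, in which case $j_t=j+1$. This proves the claim.

Applying the same reasoning to the output gives $F(x_{\rm out})\ge h_k-9/32>k/2$. By Markov's inequality, $\Pr(j_M\ge k)\le Mp/k\le1/10$. So the algorithm fails with probability at least $4/5$ on average over the $v_i$ and its seed. The same therefore holds for some fixed choice of the $v_i$. ∎

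### B.2 Proof of Theorem 2

Let $k$ be the largest integer with $2C_1^2k\ln k\le\rho D^2/\epsilon$. For small $c_0$ we have $k\ge2$ and

$$k=\Omega\Big(\frac{\rho D^2}{\epsilon\ln(\rho D^2/\epsilon)}\Big).$$

Put $\lambda=\sqrt{2\epsilon/(\rho k)}$, and consider $F_0(x)=\rho\lambda^2F(x/\lambda)$ on $\lambda X$. This function is $\rho$-weakly convex. By Lemma 9 it satisfies Assumption 1, because $\lambda C_1k\sqrt{\ln k}\le D$.

Rescale the oracle of Lemma 10, taking $G_0=G/(\rho\lambda)$ and $\sigma_0=\sigma/(\rho\lambda^2)$. Then $G_0^2=G^2k/(2\rho\epsilon)\ge400k$, provided $c_0\le1/800$. Since $\rho\lambda^2k/2=\epsilon$, an $\epsilon$-solution $x$ must satisfy $F(x/\lambda)\le k/2$.

By Lemma 10, an algorithm fails on some instance with probability at least $4/5$ unless its number of calls exceeds

$$\frac{kG_0^2}{20}=\frac{G^2k^2}{40\rho\epsilon}=\Omega\Big(\frac{\rho G^2D^4}{\epsilon^3\ln^2(\rho D^2/\epsilon)}\Big).\qquad\blacksquare$$
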